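# Global synchronization beyond expanders: the case of prescribed degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any graphical degree sequence on $n$ vertices whose minimum $\delta\ge1$ and maximum $\Delta$ satisfy $\delta\ge\Delta^{2/3}(\log n)^{C}$, where $C$ is an absolute constant. We prove that almost every graph with these degrees is globally synchronizing for the homogeneous Kuramoto model. This covers every sequence with $\delta\ge n^{2/3}(\log n)^C$, including sequences none of whose realizations is an expander. A polynomial condition is necessary: for infinitely many $n$ we give a sequence with $\delta\ge n^{1/5}/5$ that has no globally synchronizing realization. The same construction shows that adding a universal vertex can destroy global synchronization, which answers a question of Wu and Brandes. The positive result follows from a deterministic criterion for graphs close to a logistic kernel. This criterion contains their theorem on threshold graphs as a limiting case.

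## 1. Introduction

The homogeneous Kuramoto model on a graph $G$ with adjacency matrix $A$ is the system $\dot\theta_i=\sum_jA_{ij}\sin(\theta_j-\theta_i)$. It is the gradient flow of
$$E_G(\theta)=\tfrac12\sum_{i,j}A_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr).$$

**Definition 1.1.** A state is *synchronized* if all phases agree modulo $2\pi$. It is a *second-order stationary point* (SOSP) if $\nabla E_G=0$ and $\nabla^2E_G\succeq0$. The graph is *globally synchronizing* if almost every trajectory converges to a synchronized state. It is *second-order globally synchronizing* if every SOSP is synchronized.

The second property implies the first [GLPR, Lemma A.1].

Wu and Brandes [WB1] proved that connected threshold graphs are second-order globally synchronizing, and stressed that their degrees are as uneven as possible. Threshold sequences are the vertices of the polytope of degree sequences [PS]. Near the centre of this polytope, a typical realization synchronizes because it is an expander. We study what happens between these extremes.

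> **Key question.** For which degree sequences is a typical realization globally synchronizing?

### 1.1. Prior work and our contributions

Known sufficient conditions fall mainly into three groups.

- **Density.** Minimum degree $\frac34(n-1)$ suffices [KST]. The constant was lowered in [LZ], and a recent preprint [CC] determines the critical constant as $0.6929\ldots$
- **Expansion.** Good expanders and connected Erdős–Rényi graphs synchronize, the latter with high probability [LXB, ABK, JMS]. McRae [McR] allows irregular graphs, provided the ordinary or normalized Laplacian satisfies $\lambda_n/\lambda_2<2$.
- **Exact structure.** The threshold theorem extends to quasi-threshold graphs [WB2] and, for local minima, to matrices of rank-width one [Wu].

Our main result assumes only a relation between the extreme degrees.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $k=(k_1,\dots,k_n)$ be a graphical sequence with minimum $\delta\ge1$ and maximum $\Delta$, and suppose that*
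$$\delta\ge\Delta^{2/3}(\log n)^C .$$
*Then a uniformly random simple graph with degree sequence $k$ is second-order globally synchronizing with probability $1-o(1)$ as $n\to\infty$, uniformly in $k$.*

The exponent $2/3$ cannot be replaced by any number below $1/5$.

**Theorem 1.3.** *For every $q\ge1$ there is a second-order globally synchronizing graph $H_q$ such that the graph $G_q$, obtained by adding $q$ universal vertices, is not globally synchronizing. The graph $G_q$ is determined up to isomorphism by its degree sequence, and its minimum degree is at least $|V(G_q)|^{1/5}/5$.*

Wu and Brandes [WB1, Section 7] expected that adding a universal vertex preserves global synchronization. The case $q=1$ shows that it does not.

Theorem 1.2 rests on a deterministic statement. A *logistic kernel* is a matrix
$$P_{ij}=\frac{w_iw_j}{1+w_iw_j}\qquad(1\le i,j\le n)$$
with weights $w_i>0$. We write $d_i=\sum_jP_{ij}$ and $\operatorname{vol}S=\sum_{i\in S}d_i$.

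**Theorem 1.4.** *There are absolute constants $K,\ell_0$ with the following property. Let $n\ge2$, and let $P$ be a logistic kernel with $\delta=\min d_i\ge\frac12$ and $\Delta=\max d_i$. Put*
$$\ell=\ell_0\log n,\qquad L=\frac{n\delta^3}{\Delta^2\ell^K}.$$
*Let $G$ be a graph on $n$ vertices, and let $\Xi$ be the off-diagonal part of $A-P$. Suppose that:*

*(i) $\sum_i(\Xi g)_i^2/d_i\le L$ for every $g\in[-1,1]^n$;*

*(ii) every nonempty set $S$ with $\operatorname{vol}S\le\ell L$ contains a vertex $i$ with fewer than $\deg(i)/40$ neighbours in $S$.*

*Then $G$ is second-order globally synchronizing.*

We make three comments.

(1) For every $c>0$, Theorem 1.2 applies to all sequences with $\delta\ge cn$. Thus the critical connectivity drops to zero when "every realization" is replaced by "almost every realization".

(2) The graphs covered can be poor expanders. Up to rounding, take $n^{0.7}$ vertices of degree $n-1$, take $n^{0.9}$ vertices of degree $n^{0.9}/2$, and give all others degree $n^{0.7}$. Every realization has a cut of conductance $O(n^{-0.1})$, yet Theorem 1.2 applies.

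(3) We borrow from [WB1] the idea of propagating alignment inward from the extreme degrees. Our graphs need not have twins, nested neighbourhoods, or the rank-one cuts used in [Wu]. In their place we use an approximate rank-one identity for the mean field, continued to complex weights.

### 1.2. Structure of the paper

Section 2 compares random realizations with logistic kernels, and Section 3 recalls the stationarity conditions. Section 4 develops the vector geometry, and Section 5 proves the local lemmas. Section 6 proves Theorems 1.4 and 1.2, and Section 7 proves Theorem 1.3. Section 8 lists open problems.

### 1.3. Notation

We write $X\lesssim Y$ for $X\le C'Y$, and $X\preccurlyeq Y$ for $X\le\ell^{C'}Y$. Here $C'$ is absolute and does not depend on $K$ or $\ell_0$. We choose $K$ large in terms of these constants, and then $\ell_0$ large in terms of $K$. Put $\nu=\ell^{-K/4}$. A bound $X\preccurlyeq\nu Y$ then makes $X/Y$ smaller than any fixed power of $1/\ell$ that we need.

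The product $x\cdot y$ on $\mathbb C^2$ is bilinear, and $\mathrm i$ is the imaginary unit. A *cone* is a closed convex cone in $\mathbb R^2$ of half-angle at most $\pi/4$, possibly a ray.

## 2. Preliminaries on degree sequences and logistic kernels

### 2.1. Threshold graphs as limits

**Remark 2.1.** Condition (ii) holds whenever $\Delta^2\ge n\delta/1000$ and all degrees of $G$ are at least $\delta/3$. Indeed, the sets in question then have size at most $\ell L/\delta<\delta/120$.

Number the vertices of a connected threshold graph in construction order. Put $w_i=e^{\pm Mi}$, with the plus sign for dominating vertices. Then $\Xi\to0$ as $M\to\infty$, so Theorem 1.4 contains the theorem of [WB1].

In general, the bound in (i) cannot be enlarged by more than a factor $O(\ell^K)$. Let $a\le n/2$ with $a,n$ even. Compare $G=K_{a,n-a}$ with the threshold graph obtained by making the side of size $a$ a clique. Condition (ii) holds, and the sum in (i) is $O(a^3/n)=O(n\delta^3/\Delta^2)$. Now split one side evenly between the phases $0,\pi$ and the other evenly between $\pm\pi/2$. This is a nonsynchronized SOSP.

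### 2.2. Random realizations

Let $\mathbb P_w$ be the law of the graph with independent edges of probabilities $P_{ij}$, known as the $\beta$-model [CDS]. Conditioned on its degree sequence, this graph is uniform.

We do not claim the next lemma as new. See [BH] for tame sequences, and [Meh, PH] for comparisons of graphs with digraphs for arbitrary sequences. We include a proof of the crude form that we need.

**Lemma 2.2.** *For every graphical sequence $k$ there are weights with $|d_i-k_i|\le2$ for all $i$ and $\mathbb P_w(\deg=k)\ge n^{-O(n)}$.*

*Proof.* Let $N\ge1$ be the number of realizations. Put
$$Z(w)=\prod_{i<j}(1+w_iw_j)\Big/\prod_iw_i^{k_i},\qquad Z_*=\inf_w Z(w).$$
Then $\mathbb P_w(\deg=k)=N/Z(w)$, so $Z_*\ge1$. The gradient of $\log Z$ in the variables $\log w_i$ is the expected degree vector minus $k$. Gradient flow from a near-minimizer reaches a point with $Z\le2Z_*$ and gradient norm at most $1$. So it suffices to prove $N\ge n^{-O(n)}Z_*$.

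Let $N'$ count the loopless digraphs in which vertex $i$ has in-degree and out-degree $k_i$.

*Step A: $N'\ge n^{-2n}Z_*^2$.* We use the method of Gurvits [Gur]. The number $N'$ is the coefficient of $\prod_i x_i^{k_i}y_i^{n-1-k_i}$ in the real stable polynomial $\prod_{i\ne j}(x_i+y_j)$.

A real-rooted polynomial $f$ of degree less than $n$ with nonnegative coefficients has log-concave coefficients without internal zeros. Hence its $j$th coefficient is at least $\frac1n\inf_{x>0}f(x)/x^j$. Coefficient extraction and real specialization preserve stability or give zero. Treating the variables in turn, and then inverting each $y_j$, gives
$$N'\ge n^{-2n}\inf_{x,y>0}\ \prod_{i\ne j}(1+x_iy_j)\Big/\prod_i(x_iy_i)^{k_i}.$$
Finally, $(1+x_iy_j)(1+x_jy_i)\ge(1+w_iw_j)^2$ for $w_i=\sqrt{x_iy_i}$.

*Step B: $N'\le n^{O(n)}N^2$.* A digraph counted by $N'$ consists of a graph $F_2$ of two-way pairs and an Eulerian orientation of an edge-disjoint graph $F$. Fix $F$ and $F_2$, and choose a root in each nontrivial component of $F$.

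Consider one component, with degrees $2m_v$. By the BEST theorem, each Eulerian orientation has at least $\prod(m_v-1)!$ Euler tours from the root. Colour a tour alternately red and blue, starting with red. A given colouring comes from at most $n^2\prod m_v!$ tours, since the first edge, the last edge and the red–blue pairings at the vertices determine the tour. Thus $F$ has at most $n^{3n}$ times as many Eulerian orientations as such colourings.

The graphs $F_2\cup\text{red}$ and $F_2\cup\text{blue}$ determine $F$, $F_2$ and the colouring. Their degrees equal $k$, except for an error $\pm1$ at the roots of components with an odd number of edges.

Either sign of an error can be arranged. In an odd tour, repeatedly cut out the part between two visits to one vertex at times of equal parity. What remains is an odd closed alternating trail from the root that visits each vertex at most twice. Swapping its colours reverses the error.

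Since $|F|+2|F_2|=\sum k_i$ is even, the odd components can be paired. The two roots of a pair are not adjacent in $F$. After choosing suitable signs, adding or deleting the edge between them removes both errors. So each of the two graphs is within $3n$ edits of a realization of $k$. Hence $N'\le n^{3n}(n^{6n}N)^2$. ∎

**Lemma 2.3.** *Let $\min k_i\ge10$, and take $w$ from Lemma 2.2. With probability at least $1-n^{-n}$, a uniform realization satisfies $\sum_i(\Xi g)_i^2/d_i\lesssim n\log^2n$ for all $g\in[-1,1]^n$.*

*Proof.* Under $\mathbb P_w$, the quantity $\mathbf 1_S^\top\Xi\mathbf 1_T$ is a sum of bounded independent centred variables, with variance $O(\operatorname{vol}S)$. Let $u$ be a large constant multiple of $n\log n$. Use Bernstein's inequality, a union bound and Lemma 2.2. With the stated probability, a uniform realization satisfies
$$|\mathbf 1_S^\top\Xi\mathbf 1_T|\lesssim\sqrt{u\operatorname{vol}S}+u\qquad\text{for all }S,T.$$
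The term $u$ can be dropped, because $|(\Xi\mathbf 1_T)_i|\le2d_i$.

Taking $S=\{i:\pm(\Xi\mathbf 1_T)_i>sd_i\}$ gives $\operatorname{vol}S\lesssim\min(u/s^2,n^2)$. Integrating against $2s\,ds$ over $[0,2]$ proves the claim for $g=\mathbf 1_T$. Differences give all sign vectors, and convexity gives all $g$. ∎

**Lemma 2.4.** *Write $k(S)=\sum_{i\in S}k_i$ and $M=\sum_i k_i$. Suppose that $\max k_i^2\le M/100$ and $\min k_i\ge\log^2n$. With probability $1-o(1)$, every nonempty $S$ with $k(S)\le M/1000$ spans fewer than $k(S)/80$ edges of a uniform realization.*

*Proof.* We use a standard switching. Condition on the presence of a set $F$ of at most $M/8$ edges, and let $ij\notin F$ be a pair. If $ij$ is present, at least $M/2$ oriented edges $ab\notin F$ allow $ij,ab$ to be replaced by $ia,jb$. Each resulting graph arises at most $k_ik_j$ times. So $ij$ has conditional probability at most $2k_ik_j/M$.

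With $m=\lceil k(S)/80\rceil$, the set $S$ therefore spans at least $m$ edges with probability at most $(k(S)^2/M)^m/m!\le e^{-m}$. Now sum over $S$. ∎

## 3. Preliminaries on the Kuramoto model

Put $v_i=(\cos\theta_i,\sin\theta_i)$ and $c_{ij}=v_i\cdot v_j$. At an SOSP, the gradient and the diagonal of the Hessian give
$$\sum_jA_{ij}v_j=\mu_iv_i,\qquad\mu_i\ge0, \tag{1}$$
as in [WB1, Section 4]. Applying the Hessian coordinatewise to vectors $z_i$ in any Euclidean space gives
$$\tfrac12\sum_{i,j}A_{ij}c_{ij}|z_i-z_j|^2=\sum_i\mu_i|z_i|^2-\sum_{i,j}A_{ij}c_{ij}\langle z_i,z_j\rangle\ge0. \tag{2}$$
Both statements remain true if $A$ is given a nonnegative diagonal.

**Lemma 3.1.** *At an SOSP, let $\mathbf e$ be a unit vector and $S=\{i:\mathbf e\cdot v_i<\frac12\}$. Suppose that every nonempty $S'\subseteq S$ contains a vertex $i$ with fewer than $\deg(i)/40$ neighbours in $S'$. Then $S$ is empty.*

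*Proof.* Put $q_i=(\frac12-(\mathbf e\cdot v_i)_+)_+$. Then $q$ has support $S$, and $\frac12-\mathbf e\cdot v_j\le3q_j$ for all $j$. Since $0\le\mu_i\le\deg(i)$, equation (1) gives $\deg(i)q_i\le3\sum_{j\sim i}q_j$.

By deleting vertices successively, orient the edges inside $S$ so that each $i$ has out-degree at most $\deg(i)/40$. By Cauchy–Schwarz,
$$\sum_i\deg(i)q_i^2\le6\sum_{i\to j}q_iq_j\le\frac6{\sqrt{40}}\sum_i\deg(i)q_i^2.$$
Hence $q=0$. ∎

## 4. Vector geometry of equilibria

In Sections 4, 5 and 6.2 we assume the hypotheses of Theorem 1.4 and fix an SOSP.

Let $\tau_0=\max(0,-\log w_{\min})$. Capping the weights at $e^{\tau_0+5\ell}$ changes each entry of $P$ by at most $e^{-5\ell}$. Since $L\ge e^{-3\ell}$, this changes the $d_i$ and the bound in (i) only by constant factors. We may therefore assume that the *levels* $\lambda_i=|\log w_i|$ are at most $\tau_0+5\ell$. We also set $A_{ii}=P_{ii}$, so that $A=P+\Xi$.

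### 4.1. The mean field and its scales

For $\zeta$ off the negative real axis, define
$$h(\zeta)=\sum_j\frac{\zeta w_j}{1+\zeta w_j}\,v_j\in\mathbb C^2.$$
By (1) and (i),
$$\mu_iv_i=h(w_i)+\rho_i,\qquad\rho_i=\sum_j\Xi_{ij}v_j,\qquad\sum_i|\rho_i|^2/d_i\lesssim L. \tag{3}$$

For a *scale* $\tau\ge0$, put $t=e^\tau$ and
$$\alpha_i=\frac{tw_i}{1+tw_i},\qquad p_i=\frac{w_i}{1+w_i},\qquad\beta_i=\frac{w_i}{t+w_i},$$
$$\omega_i=1-\alpha_i+\beta_i,\qquad\gamma_i=\alpha_i(1-\alpha_i)+\beta_i(1-\beta_i).$$
Then $\beta_i\le p_i\le\alpha_i$ and $\frac14e^{-|\tau-\lambda_i|}\le\gamma_i\le\omega_i\le1$. Define
$$B=\sum_i\beta_i,\qquad J=\sum_i\beta_i\min(1,e^{\tau-\lambda_i}),$$
$$Q=\sum_i\sqrt{\omega_i}\,p_i,\qquad R=\Bigl(L\sum_i\omega_id_i\Bigr)^{1/2}.$$

We display the argument $\tau$ only when needed. The quantity $B$ is the expected degree of a vertex of weight $1/t$, and $J$ is the part of $B$ that comes from levels not far above $\tau$. Note that $B'=-\sum\beta_i(1-\beta_i)\in[-B,0)$.

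The quantity $R$ bounds the errors at scale $\tau$. By (i) and Cauchy–Schwarz,
$$|f^\top\Xi g|\lesssim R\quad\text{whenever }|f_i|\le\sqrt{\omega_i}\text{ and }|g_i|\le1. \tag{4}$$
In particular, $\sum\omega_i|\rho_i|\lesssim R$. We call $\tau$ *admissible* if $B(\tau)\ge\delta\ell^{-9}$.

**Lemma 4.1.** *Let $\tau$ be admissible.*

*(a) If $t\le\max(1,w_{\max})$, then $R\preccurlyeq\nu^2B^2$. If $t\le w_{\max}$, then also $n\delta\preccurlyeq\Delta^2$.*

*(b) If $t\ge w_{\max}$, then $R\preccurlyeq\nu^2Q^2$ and $Q\gtrsim B$.*

*Proof.* Put $D=\sum\alpha_i$. Treating $w_j\ge t$ and $w_j<t$ separately gives
$$(1-\alpha_i)P_{ij}\le2\beta_j(P_{ij}+\alpha_i).$$
Hence $\sum\omega_id_i\lesssim(\Delta+D)B$. Also $n\delta\le D\delta+\sum(1-\alpha_i)d_i\preccurlyeq(\Delta+D)B$. The definition of $L$ now gives
$$R\preccurlyeq\nu^2\,\frac\delta\Delta\,(\Delta+D)B.$$
If $t\le w_{\max}$, then $B\le D\le\Delta$. If $t=1$, then $D=B$. This proves (a).

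For (b), put $u=\max(w_{\max},1/t)\le t$. Then $\Delta\le D\le(t/u)\max(\Delta,B)$, so $R\preccurlyeq\nu^2(t/u)B^2$. It remains to show that $\omega_ip_i^2\gtrsim(t/u)\beta_i^2$. For $w_i\le1$, use $\omega_i\ge1/(2tu)$ and $p_i\ge t\beta_i/2$. For $w_i>1$, use $\omega_i\ge\beta_i$, $p_i\ge\frac12$ and $\beta_i\le u/t$. ∎

**Lemma 4.2.** *If $0\le f_i\le\omega_i$ for all $i$, then $\bigl(\sum\sqrt{f_i}\,p_i\bigr)^2\lesssim\sum f_i\mu_i+R$. In particular,*
$$Q^2\lesssim\sum\omega_i\mu_i+R,\qquad J^2\lesssim\sum\gamma_i\mu_i+R.$$

*Proof.* Take $z_i=\sqrt{f_i}\,v_i$ in (2). By (4) and the inequality $P_{ij}\ge p_ip_j$,
$$\sum f_i\mu_i+O(R)\ge\Bigl\|\sum\sqrt{f_i}\,p_i\,v_iv_i^\top\Bigr\|_F^2\ge\tfrac12\Bigl(\sum\sqrt{f_i}\,p_i\Bigr)^2.$$
For the last claim we check that $J\lesssim\sum\sqrt{\gamma_i}\,p_i$. If $\lambda_i\le\tau$, then $\gamma_i\ge\beta_i/2$ and $p_i\ge\sqrt{\beta_i}/2$. Otherwise $\sqrt{\gamma_i}\gtrsim e^{\tau-\lambda_i}$ and $p_i\ge\beta_i$. ∎

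### 4.2. Complex weights and second-order stationarity

For $\ell^{-60}\le\varepsilon\le\ell^{-3}$, consider the window
$$\Omega_\varepsilon(\tau)=\{\zeta=re^{\mathrm i\varphi}:\ |\log r-\tau|\le2,\ \ \varepsilon\le\varphi\le\pi-\varepsilon\}.$$
For $\zeta$ in this window, put
$$a_i=\frac{\zeta w_i}{1+\zeta w_i},\qquad b_i=\frac{w_i}{w_i-\zeta},$$
$$x=h(\zeta)=\sum a_iv_i,\qquad y=h(-1/\zeta)=\sum b_iv_i.$$
Direct computation gives the identity on which the proof rests:
$$a_ib_j=P_{ij}\,(a_i+b_j-1). \tag{5}$$

Define the real vectors
$$X_0=\sum|a_i|^2v_i,\quad X_1=\sum\frac{|a_i|^2}{rw_i}v_i,\quad Y_0=\sum|b_i|^2v_i,\quad Y_1=\sum\frac{r|b_i|^2}{w_i}v_i.$$
Then $x=X_0+e^{\mathrm i\varphi}X_1$ and $y=Y_0+e^{\mathrm i(\pi-\varphi)}Y_1$. Put
$$U=X_0+X_1,\quad U'=X_0-X_1,\quad W=Y_0+Y_1,\quad W'=Y_0-Y_1.$$
In each real direction, the size of $(U,U')$ agrees with that of $x$ up to powers of $\ell$. The same holds for $(W,W')$ and $y$. Moreover,
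$$\operatorname{Re}(e^{-\mathrm i\varphi/2}x)=\cos\tfrac\varphi2\;U,\qquad\operatorname{Re}(e^{-\mathrm i(\pi-\varphi)/2}y)=\sin\tfrac\varphi2\;W, \tag{6}$$
$$W=\sum_i\varpi_iv_i,\qquad\varpi_i=\frac{w_i(w_i+r)}{|w_i-\zeta|^2}\ge\frac{w_i}{w_i+r}. \tag{7}$$

The next lemma says that, when $|x||y|$ is much larger than $R$, the vectors $x$ and $y$ lie near one real line and have compatible signs.

**Lemma 4.3.** *There is a unit vector $\mathbf u\in\mathbb R^2$ such that the following hold throughout $\Omega_\varepsilon(\tau)$.*

*(a) $\sum\gamma_i\mu_i\preccurlyeq|x||y|+R$. If $t\ge w_{\max}$, then also $\sum\omega_i\mu_i\preccurlyeq|x||y|+R$.*

*(b) $|x|\,|y\cdot\mathbf u|+|y|\,|x\cdot\mathbf u|\preccurlyeq R+\sqrt{R|x||y|}$.*

*(c) $|U'\cdot W'|-U\cdot W\preccurlyeq R$.*

*Proof.* For $s>0$ we have $|1\pm se^{\mathrm i\varphi}|\gtrsim\varepsilon(1+s)$. Put $\kappa_i=a_i+b_i-1$. For $\zeta,\zeta'$ in the window it follows that
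$$|1-a_i|+|b_i|\preccurlyeq\omega_i,\qquad\gamma_i\preccurlyeq\operatorname{Im}\kappa_i\preccurlyeq\gamma_i,\qquad|\kappa_i(\zeta)-\kappa_i(\zeta')|\preccurlyeq\gamma_i. \tag{8}$$
By (5),
$$xy^\top=\sum_i(a_i-1)\,v_i\,h(w_i)^\top+\sum_jb_j\,h(w_j)\,v_j^\top.$$
Substituting (3) gives
$$\|xy^\top-F(\zeta)\|\preccurlyeq R,\qquad\text{where }F(\zeta)=\sum_i\kappa_i\mu_i\,v_iv_i^\top. \tag{9}$$

(a) The imaginary part of the trace in (9) gives the first bound. For the second, write
$$\kappa_i=\frac{w_i+1/w_i}{(w_i-1/w_i)-(\zeta-1/\zeta)},\qquad\omega_i=\frac{w_i+1/w_i+2/t}{w_i+1/w_i+t+1/t}.$$
Thus $|\kappa_i|\gtrsim\omega_i$. If $t\ge w_{\max}$, the denominators of the $\kappa_i$ have real part at most $O(t)$ and common imaginary part $-(r+1/r)\sin\varphi$. So all $\kappa_i$ lie in a sector of opening $\pi-c\varepsilon$, with $c>0$ absolute. Hence $\sum\omega_i\mu_i\preccurlyeq|\operatorname{tr}F|$.

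(b) Let $\zeta_0=\mathrm it$, and choose a unit $\xi\in\mathbb C^2$ with $y(\zeta_0)\cdot\xi=0$. By (9), $|F(\zeta_0)\xi|\preccurlyeq R$. Taking the imaginary part of $\bar\xi^\top F(\zeta_0)\xi$ gives
$$\sum\gamma_i\mu_i|v_i\cdot\xi|^2\preccurlyeq R.$$
By (8), the coefficients $\kappa_i(\zeta)$ and $\overline{\kappa_i(\zeta)}$ both differ from $\kappa_i(\zeta_0)$ by $\preccurlyeq\gamma_i$. Cauchy–Schwarz and (a) then give
$$|F(\zeta)\xi|+|F(\zeta)\bar\xi|\preccurlyeq R+\sqrt{R|x||y|}.$$
Let $\mathbf u$ be the longer of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$, normalized. Since $F$ is symmetric, (b) follows from (9).

(c) We have $\operatorname{Im}(x\cdot y)=\frac12\sin\varphi\,(U\cdot W-U'\cdot W')$ and $\operatorname{Im}\operatorname{tr}F\ge0$. So $U'\cdot W'-U\cdot W\preccurlyeq R$.

For the other sign, use (2) with the complex numbers $z_i=1-a_i+b_i$. By (4) and (8), replacing $A$ by $P$ costs $\preccurlyeq R$. By (5), $z_i-z_j=(a_jb_i-a_ib_j)/P_{ij}$. Hence
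$$\tfrac12\sum_{i,j}P_{ij}c_{ij}|z_i-z_j|^2=\sum_{i,j}c_{ij}\Bigl(1+\frac1{w_iw_j}\Bigr)\Bigl(|a_i|^2|b_j|^2-a_i\bar b_i\,\overline{a_j\bar b_j}\Bigr).$$
The matrix with entries $c_{ij}(1+1/(w_iw_j))$ is positive semidefinite. So the right side is at most
$$X_0\cdot Y_0+X_1\cdot Y_1=\tfrac12(U\cdot W+U'\cdot W').$$
Therefore $-U'\cdot W'-U\cdot W\preccurlyeq R$. ∎

## 5. Local synchronization primitives

### 5.1. A basic analytic fact

The windows avoid the real axis, where the weights lie. The following lemma carries information across this gap.

**Lemma 5.1.** *Let $\mathcal K$ be a cone, $m>0$ and $0<\varepsilon\le\ell^{-3}$. Let $f$ be a $\mathbb C^2$-valued function, holomorphic near the closed unit disc and real on the real axis, with $|f|\le e^{5\ell}m$. Suppose that*
$$\operatorname{dist}(\operatorname{Re}f(z),\mathcal K)\le\varepsilon(|f(z)|+m)\qquad\text{for }|z|\le1,\ \operatorname{Im}z\ge\varepsilon.$$
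*Then*
$$\max_{|z|\le1/2}|f|\lesssim\ell(|f(0)|+m),\qquad\operatorname{dist}(f(0),\mathcal K)\lesssim\varepsilon\ell^2(|f(0)|+m).$$

*Proof.* Put $M(r)=m+\max_{|z|\le r}|f|$. Divide $[\frac12,1]$ into $\lceil10\ell\rceil$ intervals of equal length $3s$. On one of them, $M(r+3s)\le2M(r)$. Write $M=M(r)$.

Cauchy's estimate gives $|f'|\lesssim\ell M$ for $|z|\le r+2s$. By reflection, the hypothesis also holds for $\operatorname{Im}z\le-\varepsilon$. Hence
$$\operatorname{dist}(\operatorname{Re}f,\mathcal K)\lesssim\varepsilon\ell M\quad\text{on the whole disc }|z|\le r+s.$$

Choose orthonormal vectors $\mathbf e_1,\mathbf e_2$ that have nonnegative inner product with all of $\mathcal K$. For a suitable absolute $C'$, each $g=\mathbf e_j\cdot f+C'\varepsilon\ell M$ has nonnegative real part on this disc. Carathéodory's inequality gives $|g|\le2g(0)/s$ for $|z|\le r$. Thus
$$M\lesssim m+\ell|f(0)|+\varepsilon\ell^2M.$$
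Absorbing the last term proves both claims. ∎

### 5.2. Mixing scales

We call an admissible scale *mixing* if $t\ge w_{\max}$ or $J\ge\ell^{-51}B$. At such a scale, alignment needs no inductive hypothesis.

**Lemma 5.2.** *Let $\tau$ be mixing. There is a unit vector $\mathbf e$ such that, for $|s-\tau|\le1$, both vectors $h(e^{\pm s})$ are nonzero and make an angle $O(\ell^{-54})$ with $\mathbf e$. Moreover, $B(\tau)-B(\tau+1)\gtrsim\ell^{-51}B(\tau)$.*

*Proof.* We have $B(\tau)-B(\tau+1)\gtrsim\sum\beta_i(1-\beta_i)$. This sum is $\gtrsim J$, and it is at least $B/2$ if $t\ge w_{\max}$. This proves the last claim.

Take $\varepsilon=\ell^{-56}$. Lemmas 4.1, 4.2 and 4.3(a) give
$$B^2\preccurlyeq|x||y|,\qquad R\preccurlyeq\nu^2|x||y|$$
throughout the window. Since $|x|,|y|\preccurlyeq n$, we get $|x|,|y|\ge e^{-2\ell}$. Lemma 4.3(b) gives $|x\cdot\mathbf u|\preccurlyeq\nu|x|$ and $|y\cdot\mathbf u|\preccurlyeq\nu|y|$.

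Let $\mathbf e$ be a unit vector perpendicular to $\mathbf u$. Normalize the pairs $(U\cdot\mathbf e,U'\cdot\mathbf e)$ and $(W\cdot\mathbf e,W'\cdot\mathbf e)$ to $(\cos\sigma,\sin\sigma)$ and $(\cos\sigma',\sin\sigma')$. Lemma 4.3(c) yields
$$\cos\sigma\cos\sigma'\ge|\sin\sigma\sin\sigma'|-\eta,\qquad0\le\eta\preccurlyeq\nu.$$
This forces $|\cos\sigma+\cos\sigma'|\ge\frac12$. Otherwise $\cos^2\sigma+\cos^2\sigma'\le\frac14+2\eta$, which contradicts the same inequality.

The window is connected, so we can choose the sign of $\mathbf e$ to make $\cos\sigma+\cos\sigma'\ge\frac12$ everywhere. Both cosines are then at least $-2\eta$. So the distances from $U$ and $W$ to the ray through $\mathbf e$ are $\preccurlyeq\nu|x|$ and $\preccurlyeq\nu|y|$ respectively.

By (6), Lemma 5.1 applies to this ray and to both functions $f(z)=e^{-z/2}h(e^{\pm s+z})$, with $m=e^{-3\ell}$. Since $|f(\mathrm i/2)|\ge e^{-2\ell}$, its first conclusion gives $|f(0)|\ge m$. Its second conclusion gives the angle bound. ∎

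### 5.3. Extension from small weights to large weights

**Lemma 5.3.** *Let $\tau$ be admissible with $t\le w_{\max}$, and let $\varepsilon=\ell^{-22}$. Suppose that throughout $\Omega_\varepsilon(\tau)$ the vector $W$ lies in a cone $\mathcal K$ and satisfies $|W|\ge B/\ell^2$. Then, for $|s-\tau|\le1$,*
$$\operatorname{dist}(h(e^s),\mathcal K)\le\ell^{-19}(|h(e^s)|+B).$$

*Proof.* The distance from $U$ to the ray through $W$ is at most
$$\bigl(|\det(U,W)|+\max(0,-U\cdot W)\bigr)/|W|.$$
Use Lemma 4.3(b) and (c), Lemma 4.1(a), and $|y|\preccurlyeq B$. They give
$$\operatorname{dist}(U,\mathcal K)\preccurlyeq\frac{R+\sqrt{RB|x|}}{B}\preccurlyeq\nu(|x|+B).$$
Now apply Lemma 5.1 to $f(z)=e^{-z/2}h(e^{s+z})$ with $m=B$. ∎

## 6. Main proof: the induction argument

### 6.1. A prototype example

Suppose that the coupling matrix is exactly $P$. Since $P_{ij}(w_i+1/w_j)=w_i$, equation (1) gives
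$$\sum_i\mu_i(w_i+1/w_i)\,v_iv_i^\top=\Bigl(\sum_iw_iv_i\Bigr)\Bigl(\sum_jv_j\Bigr)^{\!\top}.$$
The right side has rank at most one, and $\mu_i\ge P_{ii}>0$. So all phasors are collinear. Testing (2) with the indicator of one direction shows that they coincide. This is related to the classical simplicity of eigenvalues of totally positive kernels [GK].

The factors $w_i+1/w_i$ can be exponentially large, so this identity amplifies errors. We use its localized form (9) instead, one scale at a time.

### 6.2. Proof of Theorem 1.4

**Step 1: the starting scale.** We choose an integer $T\ge\tau_0$ and a reference scale $\tau^*$. Let $\bar\tau=\lceil\max\lambda_i\rceil$.

If $B(\bar\tau)\ge\delta/\ell$, take $T=\bar\tau$ and $\tau^*=\infty$. In this case we read $\beta_i(\tau^*)$, $B(\tau^*)$ and $h(e^{-\tau^*})$ as zero.

Otherwise, note that $B(\tau_0)\ge\delta/2$ and $\bar\tau-\tau_0\le5\ell+1$. The mean value theorem gives $\tau^*>\tau_0$ with
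$$\delta/\ell\le B(\tau^*)\le2\delta/\ell,\qquad-B'(\tau^*)\gtrsim B(\tau^*)/\ell.$$
Take $T=\lceil\tau^*+7\log\ell\rceil$. Every vertex of level above $\tau^*$ has $w_i>1$, so $J(\tau^*)\ge-B'(\tau^*)$. The function $\log(J/B)$ is $2$-Lipschitz. Hence all scales in $[\tau^*-3,T]$ are mixing.

Call a vertex *remote* if $\lambda_i>T$. In both cases the following hold.

- All scales in $[0,T]$ are admissible, and $T$ is mixing.
- There are at most $2B(\tau^*)\le4\delta/\ell$ remote vertices, and each has $w_i\ge\ell^7e^{\tau^*}$.
- Every non-mixing $\tau\le T$ satisfies $\tau+3\le\tau^*$ and
$$B(\tau+2)-B(\tau^*)\gtrsim B(\tau)/\ell. \tag{10}$$

For finite $\tau^*$, inequality (10) follows from $B(\tau^*-1)-B(\tau^*)\gtrsim-B'(\tau^*)$.

Let $\mathbf e$ be the vector given by Lemma 5.2 at scale $T$. For $\tau\le T$, let $\mathcal K_\tau$ be the cone about $\mathbf e$ of half-angle
$$\psi(\tau)=\ell^{-2}\Bigl(1+\log\frac{B(\tau)}{B(T)}\Bigr)\lesssim\frac1\ell.$$
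We prove the following statement for $\tau=T,T-1,\dots,0$.

> **Claim $(\tau)$.** For all $s\in[\tau,\tau+1]$, we have $h(e^{-s})\in\mathcal K_\tau\setminus\{0\}$ and
> $$\operatorname{dist}(h(e^s),\mathcal K_\tau)\le\ell^{-19}\bigl(|h(e^s)|+B(\tau)\bigr).$$

Claim $(T)$ follows from Lemma 5.2.

**Step 2: exceptional vertices.** Call a non-remote vertex *exceptional* if the angle between $v_i$ and $\mathbf e$ exceeds $\psi(\lfloor\lambda_i\rfloor)+\ell^{-5}$. Suppose that $i$ is exceptional and that Claim $(\lfloor\lambda_i\rfloor)$ holds. The distance from $\mu_iv_i$ to $\mathcal K_{\lfloor\lambda_i\rfloor}$ is $\gtrsim\ell^{-5}\mu_i$. So (3) gives
$$\mu_i\lesssim\ell^5|\rho_i|+\ell^{-14}B(\lfloor\lambda_i\rfloor)\,\mathbf 1[w_i>1]. \tag{11}$$

Let $\tau\le T$ be an integer with $t\le\max(1,w_{\max})$, and let $S$ be a set of such vertices with levels at least $\tau$. On $S$ we have $\omega_i\ge\frac12$, and at most $2B$ members of $S$ have $w_i>1$. Therefore $\sum_S\mu_i\lesssim\ell^5R+\ell^{-14}B^2$. Lemma 4.1(a) and Lemma 4.2, with $f=\frac12\mathbf 1_S$, give
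$$\sum_{i\in S}p_i\lesssim\ell^{-7}B(\tau). \tag{12}$$

**Step 3: the inductive step.** Assume the claims for $\tau+1,\dots,T$.

*Case 1: $\tau$ is mixing.* By Lemma 5.2, the vectors $h(e^{\pm s})$ are nonzero and lie within angle $O(\ell^{-54})$ of $h(e^{-\tau-1})\in\mathcal K_{\tau+1}$. The same lemma gives $\psi(\tau)-\psi(\tau+1)\gtrsim\ell^{-53}$. Claim $(\tau)$ follows.

*Case 2: $\tau$ is not mixing.* Then $t<w_{\max}$ and $J<\ell^{-51}B$. Put $\varepsilon=\ell^{-22}$. Let $\zeta=re^{\mathrm i\varphi}$ with $|\log r-\tau|\le2$ and $\varepsilon\le\varphi\le\pi$, and define $W$ by (7). Write
$$W=h(e^{-\tau^*})+\sum_im_iv_i,\qquad m_i=\varpi_i-\beta_i(\tau^*).$$
The first term lies in $\mathcal K_\tau$. By (7) and (10), $m_i\ge0$ and $\sum m_i\gtrsim B/\ell$. We always have $\varpi_i\lesssim\varepsilon^{-2}\beta_i$, and $\varpi_i\lesssim\beta_i\le p_i$ when $\lambda_i\ge\tau+3$.

Each of the following groups has total coefficient $O(\ell^{-7}B)$.

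- Vertices with $\lambda_i<\tau+3$ contribute $O(\varepsilon^{-2}J)$.
- Remote vertices number at most $2B$, and each has $m_i\lesssim e^{\tau^*}/w_i\le\ell^{-7}$.
- The remaining exceptional vertices are controlled by (12).

To treat all other vertices, define $\tau'$ by $B(\tau')=(1-\ell^{-2})B(\tau)$.

If $\tau+3\le\lambda_i\le\tau'+1$, then $\beta_i(\tau')\le0.8\,\beta_i(\tau)$, as one checks separately for $w_i>1$ and $w_i<1$. These vertices therefore have total coefficient $O(\ell^{-2}B)$. Their angles with $\mathbf e$ are at most $\psi(\tau)+\ell^{-5}$.

The rest have $\lambda_i>\tau'+1$ and total coefficient $\gtrsim B/\ell$. Their angles with $\mathbf e$ are at most $\psi(\tau)-\ell^{-4}+\ell^{-5}$.

Let $\mathbf n$ be the outward unit normal to either edge of $\mathcal K_\tau$. Adding the contributions gives, for an absolute $c>0$,
$$\mathbf n\cdot W\le O(\ell^{-7}B)-c\,\ell^{-5}B<0.$$
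So $W\in\mathcal K_\tau$. The same decomposition gives $\mathbf e\cdot W\gtrsim B/\ell$.

For $\varphi=\pi$ we have $W=h(1/r)$, which proves the first part of Claim $(\tau)$. Lemma 5.3 gives the second part. The induction is complete.

**Step 4: the mean field is nearly aligned at every vertex.** We show that
$$|h(w_i)-d_i\mathbf e|\lesssim d_i/\ell\qquad\text{for all }i. \tag{13}$$
Let $X$ be the set of exceptional vertices. There are at most $4\delta/\ell$ remote vertices, and every other phasor outside $X$ is within $O(1/\ell)$ of $\mathbf e$. So it suffices to prove $\sum_{j\in X}P_{ij}\lesssim d_i/\ell$.

First let $w_i\le1$, and take $t=\min(1/w_i,\max(1,w_{\max}))$. Then $\tau\le\tau_0$, and $P_{ij}/d_i\lesssim\beta_j/B$ for all $j$. Indeed, the two sides are equal if $t=1/w_i$, and otherwise both are comparable to $w_j/\sum_lw_l$.

Since $\beta_j\lesssim p_j\min(1,e^{\lambda_j-\tau})$, inequality (12) gives
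$$\sum_{j\in X}\beta_j\lesssim\ell^{-7}\sum_{l=0}^{\lfloor\tau\rfloor}e^{l-\tau}B(l)\lesssim\ell^{-6}B(\tau).$$
The last step uses $e^{l-\tau}B(l)\le\min(B(\tau),ne^{l-\tau})$ and $B(\tau)\ge\delta/2$. This proves (13) for $w_i\le1$.

Now let $w_i>1$. By (3), (11) and the case just proved, an exceptional vertex $j$ with $w_j\le1$ has $|\rho_j|\gtrsim\ell^{-5}d_j$. By (3), these vertices have total volume $O(\ell^{10}L)$. Lemma 4.1(a) at $\tau=0$ gives $L\preccurlyeq\nu^4\delta^2$, so there are at most $\delta/\ell$ of them. By (12), there are $O(\ell^{-7}B(0))$ exceptional vertices with $w_j>1$, and $B(0)\le d_i$. This proves (13).

**Step 5: conclusion.** If $\mathbf e\cdot v_i<\frac12$, then (3), (13) and $\mu_i\ge0$ give $|\rho_i|\gtrsim d_i$. So these vertices have total volume $O(L)$. By (ii) and Lemma 3.1, there are none.

Thus every SOSP lies in an arc of length $2\pi/3$. The graph is connected, since otherwise placing its components at two opposite phases would give an SOSP outside every such arc. Finally, at a vertex of largest phase within the arc, the equation $\sum_{j\sim i}\sin(\theta_j-\theta_i)=0$ forces all neighbours to share that phase. By connectedness, the state is synchronized. ∎

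### 6.3. Proof of Theorem 1.2

The hypothesis implies $\delta\ge(\log n)^{3C}$. Take the kernel from Lemma 2.2, whose row sums are within $2$ of the prescribed degrees. Then $L\gtrsim n(\log n)^{3C}\ell^{-K}$. For large $C$, Lemma 2.3 gives condition (i) with probability $1-o(1)$.

If $\Delta^2>\sum k_i/100$, condition (ii) holds by Remark 2.1. Otherwise it holds with probability $1-o(1)$ by Lemma 2.4, because $\ell L\lesssim n\delta\ell^{1-K}$. Theorem 1.4 completes the proof. ∎

## 7. Degree sequences that never synchronize

*Proof of Theorem 1.3.* Put
$$m=12q^2,\qquad b=104q^3,\qquad r=b+5q.$$
Let $H_q$ consist of a clique $C_0\sqcup C_1$, with $|C_0|=b$ and $|C_1|=m$, and $r$ pendant leaves at each vertex of $C_1$. Let $G_q$ be obtained by adding a set $D$ of $q$ universal vertices. Then $G_q$ has at most $1425q^5$ vertices and minimum degree $q+1$, which gives the stated degree bound.

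*The degrees determine $G_q$.* In any realization, delete the $q$ universal vertices. The $mr$ vertices of degree one supply at most $mr$ edges to the other $m+b$ vertices, whose degrees sum to $(m+b)(m+b-1)+mr$. So those $m+b$ vertices form a clique, and all leaves are attached to it in the prescribed numbers.

*The graph $H_q$ synchronizes.* At an SOSP, each leaf agrees with its neighbour by (1). Hence the sum $Z$ of the clique phasors is parallel to each clique phasor $v_i$. Test (2) with the indicator of $i$ and its leaves. This gives $v_i\cdot Z\ge1$, so $v_i=Z/|Z|$ throughout the clique.

*An equilibrium of $G_q$.* Write phasors as complex numbers. Let $|z|=1$ with $\operatorname{Re}z=-1/(2q)$, so that $|1+z/q|=1$. Place the vertices as follows:

- $D$ at $1$, and $C_0$ at $-1$;
- half of $C_1$ at $z$, with their leaves at $1+z/q$;
- the other half of $C_1$ at $\bar z$, with their leaves at $1+\bar z/q$.

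The sum over $D\cup C_0\cup C_1$ is $q-b-6q=-r$. The closed neighbourhood sums are therefore
$$-r\ \text{ on }C_0,\qquad\frac{rz}q\ \text{ or }\ \frac{r\bar z}q\ \text{ on }C_1,\qquad r\Bigl(m-\frac m{2q^2}-1\Bigr)\ \text{ on }D.$$
The neighbours of a leaf sum to $q$ times its phasor. Each of these sums is a positive multiple of the vertex's own phasor, so the state is an equilibrium.

*Stability.* The Hessian form is $\sum_{ij\in E}c_{ij}(x_i-x_j)^2$. The sets $D$ and $C_0$ are classes of closed twins. On each of them, the deviation of $x$ from its mean contributes its squared norm times the positive multiple found above. After a shift, we may therefore assume that $x=0$ on $D$ and that $x$ equals a constant $s$ on $C_0$.

A leaf $l$ attached to $a\in C_1$ contributes
$$\Bigl(q-\frac1{2q}\Bigr)x_l^2+\frac1{2q}(x_l-x_a)^2\ge\frac{x_a^2}{4q}.$$
The edges inside $C_1$ contribute at least $-m\sum_a x_a^2$. So the form is at least
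$$-qb\,s^2+\sum_{a\in C_1}\Bigl[\Bigl(\frac r{4q}-m-\frac12\Bigr)x_a^2+\frac b{2q}(x_a-s)^2\Bigr].$$
The coefficient of $x_a^2$ is at least $b/(8q)$, so each bracket is at least $bs^2/(10q)$. The total is at least $qbs^2/5$.

If the form vanishes, then $s=0$, then all $x_a=0$, and then all $x_l=0$. The Hessian is thus positive definite modulo rotations. An open set of initial conditions converges to rotations of this nonsynchronized state. ∎

## 8. Summary and open problems

Threshold graphs and random graphs with prescribed degrees are both close to logistic kernels, and one criterion accounts for synchronization in both settings. Almost every realization synchronizes when $\delta\ge\Delta^{2/3}(\log n)^C$. On the other hand, a sequence with $\delta$ of order $\Delta^{1/5}$ can rule out synchronization entirely.

We have not determined the best exponent, which lies in $[1/5,2/3]$. The complete bipartite example in Section 2.1 shows that $2/3$ cannot be improved merely by relaxing the bound in condition (i). The sequences of Section 7 rely on a close balance between $r$ and $b$. It would be interesting to know whether polylogarithmic minimum degree suffices after a small random perturbation of the degrees.
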